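# The IQP Quantum Kernel Generalizes Without Bandwidth Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernel methods are widely held to need a bandwidth parameter that shrinks with the number of qubits $n$, because their spectrum otherwise flattens exponentially. This is known for product embeddings. For the entangling IQP embedding it has been inferred from simulations, and we show that the inference is incorrect. For independent continuous features and a fixed bandwidth parameter $c$, the typical entry and the top eigenvalue of the standard two-layer IQP kernel are both asymptotic to $1/(4c^4n^2)$. The fully entangled ZZ feature map obeys the same law, and a polynomial lower bound holds at every fixed depth for most $c$. We then study what the untuned model learns on Gaussian inputs, and find a symmetry that is absent from the circuit. With polynomially many samples, kernel ridge regression learns a broad class of targets that are even in every coordinate. With $\exp(n^{0.49})$ samples it still recovers none of the remaining part of a fixed target. For example, it learns $\cos x_n$ and fails on $\sin x_n$. The symmetry persists until $c$ falls to $n^{-1/4}$. Beyond that point we determine the exact sample exponent of every multilinear monomial. For this kernel, bandwidth tuning is needed to see the signs of the features, but not to generalize.

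## 1 Introduction

A quantum kernel method embeds each data point in an $n$-qubit state and trains a classical model on the fidelities between these states. The size of the state space is also a hazard. If the embedded data spread over it, the largest eigenvalue of the kernel integral operator is exponentially small, and no target can be learned from polynomially many samples (Huang et al., 2021; Kübler et al., 2021).

A common remedy is to multiply the inputs by a bandwidth parameter $c=n^{-\alpha}$ (Shaydulin & Wild, 2022). Canatar et al. (2023) solved a product-state model and showed that it needs $\alpha\ge1/2$. They carried this picture over to the kernel built from instantaneous quantum polynomial-time (IQP) circuits, whose spectrum they regarded as analytically inaccessible. For that kernel they extrapolated the top eigenvalue with exponential fits, and found that $\alpha\approx0.506$ holds it constant.

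Efficient learning, however, does not require a constant eigenvalue. A polynomially small one is enough. We therefore ask: **does the IQP kernel need bandwidth tuning in order to generalize, and if it does not, what does tuning change?**

We show that it does not. The entangling gates prevent exponential flattening. They give the two-layer kernel a top eigenvalue of order $(c^2n)^{-2}$ for every $0\le\alpha<1/2$, including the untuned case $\alpha=0$. What tuning changes is the set of learnable targets. For $\alpha<1/4$, the model treats a fixed target as though each feature were known only up to sign. For $\alpha>1/4$ the signs become available, at a polynomial cost that we compute for monomials. All results are proved directly, without the replica method.

## 2 Background

**The IQP embedding.** Fix $b\ne0$, let $\phi(y)=by+y^2$, and define

$$U(x)=\exp\Big(i\phi\big(c\textstyle\sum_jx_jZ_j\big)\Big),\qquad \psi(x)=\big(U(x)H^{\otimes n}\big)^2|0\rangle,\qquad k(x,x')=|\langle\psi(x'),\psi(x)\rangle|^2. \tag{1}$$

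We write $\rho=\psi\psi^\dagger$. The choice $b=1$ is the embedding of Huang et al. (2021) and Canatar et al. (2023).

The fully entangled ZZ feature map (Havlíček et al., 2019) on inputs $u$ has layer phase $\sum_ju_jZ_j+\sum_{j<l}(\pi-u_j)(\pi-u_l)Z_jZ_l$. Up to a global phase, it is Eq. (1) with $b=\sqrt2$ and $cx_j=(u_j-\pi)/\sqrt2$.

Throughout, the features $x_j$ are independent and identically distributed, with a density, finite moments of all orders, and $\mathbb Ex_j^2=1$. We set

$$c=c_0n^{-\alpha},\qquad 0\le\alpha<\tfrac12,\qquad \tau=c^2n,$$

with $c_0>0$ fixed. For $A\subseteq[n]$ we write $x_A=\prod_{j\in A}x_j$ and $s_A=\sum_{j\in A}x_j$. We also write $s=s_{[n]}$ and $e_m=m\bmod2$. The constants $C,\kappa>0$ do not depend on $n$ and may change between lines. All bounds are for large $n$.

**Regression with the kernel.** The reproducing kernel Hilbert space $\mathcal H$ consists of the functions $h(x)=\operatorname{Tr}(O\rho(x))$ with $O$ Hermitian. The norm $\|h\|_{\mathcal H}$ is the least Hilbert–Schmidt norm of such an $O$. Consequently

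$$|\mathbb E[hg]|\le\|h\|_{\mathcal H}\,\|\mathbb E[g\rho]\|_{\rm HS}\qquad\text{for all }g\in L_2. \tag{2}$$

Let $\eta_{\max}$ be the top eigenvalue of the integral operator of $k$. Given $P$ independent samples labeled by a target $\bar f$, kernel ridge regression (KRR) with ridge $\lambda>0$ returns

$$f^*=\arg\min_{h\in\mathcal H}\ \sum_{\mu=1}^P\big(h(x^\mu)-\bar f(x^\mu)\big)^2+\lambda\|h\|_{\mathcal H}^2 .$$

Its generalization error, averaged over training sets, is $E_g=\mathbb E\|f^*-\bar f\|_2^2$.

A *fixed target* is a square-integrable function of $d$ coordinates, where neither the function nor $d$ depends on $n$. The kernel is permutation invariant, so it has no information about which coordinates these are.

## 3 Motivating example: a power law without tuning

Label each computational basis state by the set $A$ of qubits in state $1$. With $\sigma$ uniform on $\{\pm1\}^n$, the amplitudes of Eq. (1) are

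$$\psi_A=e^{i\theta_A}a_A,\qquad a_A=\mathbb E_\sigma\big[\sigma_A\,e^{i\phi(c\,\sigma\cdot x)}\big],\qquad\theta_A=\phi\big(c(s-2s_A)\big). \tag{3}$$

The first layer produces $a_A$, and the second only adds the phase $\theta_A$.

### 3.1 The state keeps a polynomial overlap with the vacuum

As a heuristic, replace $c\,\sigma\cdot x$ by a Gaussian of variance $\tau$. Without the quadratic term in $\phi$, this gives $|a_\emptyset|^2\approx e^{-b^2\tau}$, the familiar decay of a product embedding. With the quadratic term it gives

$$|a_\emptyset|^2\approx\frac1{\sqrt{1+4\tau^2}}\exp\Big(-\frac{b^2\tau}{1+4\tau^2}\Big)\approx\frac1{2\tau}.$$

The reason is that $\phi$ has a stationary point. A fraction of order $\tau^{-1/2}$ of the spin configurations lies near it, and these configurations add in phase. Typical embedded points therefore share a common component, which contributes $1/(4\tau^2)$ to the kernel.

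### 3.2 The second layer hides the signs

From Eq. (3),

$$\theta_A-\theta_B=-(s_A-s_B)\,\omega_{AB},\qquad\omega_{AB}=2bc+4c^2(s-s_A-s_B). \tag{4}$$

The frequency $\omega_{AB}$ does not depend on the coordinates in $A\triangle B$. For centered data and small $A,B$, it has size $c^2\sqrt n$. When $c\gg n^{-1/4}$, the off-diagonal features $\rho_{AB}$ therefore oscillate too fast to correlate with a fixed target. The diagonal features $|a_A|^2$ do not oscillate in this way, but they are even in every coordinate. The next section makes both observations rigorous.

## 4 Effect of bandwidth on the IQP spectrum and generalization

### 4.1 Explicit formulas for the kernel and its top eigenvalue

**Theorem 1.** *Let $x,x'$ be independent inputs. For every $0\le\alpha<1/2$,*

$$\frac{1-o(1)}{4\tau^2}\le\mathbb E\,k(x,x')\le\eta_{\max}\le\frac C{\tau^2},\qquad\operatorname{Var}k(x,x')\ge\frac{\kappa}{\tau^4n^8}.$$

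*If $\alpha<1/4$, or if $\alpha>1/4$ and $\mathbb Ex_j=0$, then*

$$4\tau^2\,k(x,x')\to1\ \text{ in }L_2,\qquad\qquad 4\tau^2\,\eta_{\max}\to1 .$$

Thus the untuned kernel is not exponentially concentrated. For the two-layer ZZ feature map on inputs uniform in $[0,2\pi]^n$, the typical entry is asymptotic to $9/(\pi^4n^2)$.

This decay is easy to miss numerically. At $c=1$ and $n=22$, the size used by Canatar et al. (2023), the limiting formula gives $1/1936$. That is about two thousand times $2^{-22}$. It is still below $1/800$, the least possible top eigenvalue of a normalized Gram matrix on their 800 training points.

The effect is not special to two layers.

**Theorem 2.** *Suppose that the feature density is symmetric and bounded below near $0$. Let $k_{L,c}$ be the kernel of $(U(x)H^{\otimes n})^L|0\rangle$ at bandwidth parameter $c$. For every compact interval $I\subset(0,\infty)$ there is a constant $C$ such that, for all large $n$ and all $1\le L\le n^{1/8}$,*

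$$\int_I\log\frac1{\mathbb E\,k_{L,c}(x,x')}\,dc\le CL\log n .$$

*In particular, $\eta_{\max}\ge n^{-CL/\delta}$ for all $c\in I$ outside a set of measure at most $\delta$.*

Both theorems are proved in Appendix B.

### 4.2 Generalization without tuning

A large eigenvalue helps only if its eigenfunction is useful. Define the even part of a target by

$$\Pi f(x)=\mathbb E_\sigma f(\sigma_1x_1,\dots,\sigma_nx_n).$$

Let $\mathcal F$ be the closed span, in $L_2$ of the $d$ relevant coordinates, of the monomials $x_A^2$ and the even functions of a single coordinate. The condition $\Pi\bar f\in\mathcal F$ holds for every additive target $\sum_{j\le d}f_j(x_j)$. It also holds for every polynomial of degree at most two in each variable. Such polynomials are the limiting modes of the tuned product kernel of Canatar et al. (2023).

**Theorem 3.** *Let the features be standard Gaussian, let $\alpha<1/4$, and fix $0<\beta<\min(1-4\alpha,\tfrac12)$. Let $\bar f$ be a fixed target.*

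*(a) Whenever $P/\lambda\le\exp(n^\beta)$,*

$$E_g\ge\|\bar f-\Pi\bar f\|_2^2-o(1).$$

*(b) Suppose that $\Pi\bar f\in\mathcal F$ and $\lambda=\log n$. For every $\varepsilon>0$ there is an $\ell$ such that, whenever $n^\ell\le P\le\exp(n^\beta)$,*

$$\limsup_{n\to\infty}\ \mathbb E\|f^*-\Pi\bar f\|_2^2\le\varepsilon .$$

*If $\Pi\bar f$ is a linear combination of the $x_A^2$ and has total degree $m$, this expectation tends to zero whenever $\tau^4n^m\log^2n\le P\le\exp(n^\beta)$.*

At $c=1$, KRR therefore learns $\cos x_n$ to any fixed accuracy from polynomially many samples. On $\sin x_n$ it does asymptotically no better than the zero predictor. Trained on $x_1+x_1^2$, it converges to $x_1^2$.

The obstruction in (a) is not specific to KRR. It applies to every predictor whose $\mathcal H$-norm is at most $\exp(n^\beta)$ (Lemma 6).

### 4.3 Tuning restores the signs

**Theorem 4.** *Let the features be standard Gaussian, let $1/4<\alpha<1/2$, and let $\lambda=\log n$.*

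*(a) If $\bar f$ is a fixed polynomial of total degree $m$ and of degree at most two in each variable, then $E_g\to0$ whenever $P\ge\tau^4n^m\log^2n$.*

*(b) Let $\bar f=x_1\cdots x_m$ with $m\ge1$, let $P=\lceil n^\ell\rceil$, and put*

$$\ell_m=m+(2+e_m)(1-2\alpha).$$

*Then $E_g\to0$ if $\ell>\ell_m$, and $E_g\ge1-o(1)$ if $\ell<\ell_m$.*

Theorems 3 and 4 are proved in Appendices C and D and summarized in Table 1. As $\alpha$ decreases to $1/4$, the cost of learning $x_1$ rises only to $n^{5/2}$. It then becomes superpolynomial, although the top eigenvalue follows the same formula on both sides.

**Table 1.** The two regimes of the IQP kernel on Gaussian inputs.

| | $0\le\alpha<1/4$ | $1/4<\alpha<1/2$ |
|---|---|---|
| Top eigenvalue | $\sim1/(4\tau^2)$ | $\sim1/(4\tau^2)$ |
| Samples for $x_1^2$ | at most $n^{6-8\alpha+o(1)}$ | at most $n^{6-8\alpha+o(1)}$ |
| Samples for $x_1$ | at least $\exp(n^\beta)$ | $n^{4-6\alpha+o(1)}$ |
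| Samples for $x_1x_2$ | at least $\exp(n^\beta)$ | $n^{4-4\alpha+o(1)}$ |

## 5 Related Work

Kübler et al. (2021) relate generalization to the top eigenvalue and prove exponential flattening for product embeddings. Thanasilp et al. (2024) prove exponential concentration under hypotheses on expressivity, measurement and noise. We do not contradict these theorems. Theorem 1 shows that their conclusions do not extend to Eq. (1). Sarkar et al. (2025) design a different kernel, based on Rydberg blockade dynamics, to avoid concentration.

Shaydulin & Wild (2022, Fig. 3d) report exponential decay of the IQP kernel on standard normal inputs. Theorem 1 rules this out as an asymptotic statement. It is consistent with the finding of Canatar et al. (2023) that $\alpha=1/2$ keeps the top eigenvalue constant. Slattery et al. (2023) study that constant-eigenvalue regime numerically and explicitly leave aside polynomially decaying eigenvalues. Flórez-Ablan et al. (2025) and Tekeli (2026) compare quantum and classical kernels at small $c$. Our results concern $c^2n\to\infty$, where the Gaussian surrogates of those works decay exponentially and the IQP kernel does not.

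The closest technical work is that of Egginger et al. (2026). They expand the IQP layer in product unitaries and so evaluate the kernel classically in polynomial time. Our starting point, Eq. (A.1), is the continuous form of that expansion, the Hubbard–Stratonovich transformation (Hubbard, 1959), and is not new. Their theorems bound the cost of computing kernel entries. We use the expansion to analyze the spectrum and the generalization error.

We borrow three further tools. The leave-one-out bound follows Zhang (2003). The orthogonality argument behind Theorem 4(b) is a standard route to kernel lower bounds (Kamath et al., 2020). The use of subharmonicity in Theorem 2 is in the spirit of Herman (1983).

## 6 Discussion

The product model and the IQP model respond to bandwidth through different mechanisms. In the product model, tuning prevents an exponential collapse of the whole spectrum. In the IQP model there is no such collapse. Tuning lowers polynomial sample costs and removes a sign symmetry created by the second layer. The top eigenvalue does not reveal this symmetry, so it is an incomplete guide to choosing $c$.

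The results have several limits. The sample exponents are large, so tuning remains valuable in practice. The kernel can be evaluated classically, so none of this implies a quantum advantage. Theorem 3(a) uses the smoothness of the Gaussian density, and we do not claim it for densities with jumps. We have not determined which even targets outside $\mathcal F$ are learnable, or what is learned at exactly $\alpha=1/4$. For deeper circuits, it remains open to remove the exceptional set in Theorem 2 and to identify the learnable targets.

## Appendix A: Amplitudes of the IQP State

### A.1 Integral representation

Put $\epsilon=\exp(-n^{3/4})$. Define $a^\epsilon$ as in Eq. (3), with $e^{i\phi(y)}$ replaced by $e^{i\phi(y)-\epsilon y^2}$. Parseval's identity on the cube and $\mathbb E_\sigma(\sigma\cdot x)^4\le3\|x\|^4$ give $\|a-a^\epsilon\|\le2\epsilon c^2\|x\|^2$. Gaussian integration gives

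$$a^\epsilon=\int w_\epsilon(t)\,v(ct,x)\,dt, \tag{A.1}$$

where

$$w_\epsilon(t)=\frac{e^{-(t-b)^2/(4(\epsilon-i))}}{2\sqrt{\pi(\epsilon-i)}},\qquad v(\vartheta,x)=\bigotimes_{j=1}^n\binom{\cos\vartheta x_j}{i\sin\vartheta x_j}.$$

Write $w(t)=w_0(t)=e^{i\pi/4-i(t-b)^2/4}/(2\sqrt\pi)$. Directly from the formula,

$$|w_\epsilon|\le1,\qquad|w_\epsilon'(t)|\le C(1+|t|),\qquad\|w_\epsilon\|_1\le2\epsilon^{-1/2},\qquad|w_\epsilon(t)-w(t)|\le C\epsilon(1+t^2).$$

Let $\xi(y)=\operatorname{dist}(y,\pi\mathbb Z)$. For all real $\vartheta$,

$$\mathbb E\sin^2(\vartheta x_1)\ge\kappa\min(\vartheta^2,1),\qquad\mathbb E\sin^2\big(\xi(\vartheta x_1)-\xi(\vartheta x_1')\big)\ge\kappa\min(\vartheta^2,1). \tag{A.2}$$

Indeed, both expectations are continuous in $\vartheta$ and positive for $\vartheta\ne0$. As $\vartheta\to0$, Fatou's lemma bounds the lower limits of their ratios to $\vartheta^2$ by $\mathbb Ex_1^2$ and $\mathbb E(|x_1|-|x_1'|)^2>0$. As $|\vartheta|\to\infty$ they have positive limits, because $\vartheta x_1$ equidistributes modulo $\pi$ by the Riemann–Lebesgue lemma.

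### A.2 Truncation to low Hamming weight

For a vector-valued function $u(x)$, let $|u|$ be its entrywise modulus, and define

$$N(u)=\big\|\langle|u(x)|,|u(x')|\rangle\big\|_{L_4}^{1/2}=\big\|\mathbb E\,|u|^{\otimes4}\big\|^{1/4}.$$

This quantity ignores the phases $\theta_A$, is monotone in $|u|$, and is at most $(\mathbb E\|u\|^4)^{1/4}$. Cauchy–Schwarz on the fourth tensor power gives

$$\big\|\langle|u(x)|,|z(x')|\rangle\big\|_{L_4}\le N(u)N(z).$$

Expanding $N(u+z)^2$ then shows that $N$ satisfies the triangle inequality, and likewise its integral form. Writing a squared Hilbert–Schmidt norm as an expectation over $x,x'$ and applying Hölder's inequality gives

$$\|\mathbb E[g\,uz^\dagger]\|_{\rm HS}\le\|g\|_2\,N(u)N(z). \tag{A.3}$$

For $0\le K\le\sqrt n$, put $t_K=\sqrt{K/(8\tau)}$ and define

$$\psi^K_A=\mathbf 1_{|A|\le K}\;e^{i\theta_A}\int_{-t_K}^{t_K}w(t)\,v_A(ct,x)\,dt,\qquad\rho^K=\psi^K(\psi^K)^\dagger .$$

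Since $v$ is a unit vector, $\|\psi^K\|\le2t_K$.

**Lemma 1.** *We have $N(\psi-\psi^K)\le C\tau^{-1/2}e^{-\kappa K}$. In particular $N(\psi)\le C\tau^{-1/2}$, and*

$$\|\mathbb E[g(\rho-\rho^K)]\|_{\rm HS}\le C\|g\|_2\,e^{-\kappa K}.$$

*Proof.* We have $\langle|v(\vartheta,x)|,|v(\vartheta,x')|\rangle=\prod_j\cos(\xi(\vartheta x_j)-\xi(\vartheta x_j'))$. By Eq. (A.2),

$$N(v(\vartheta,\cdot))\le e^{-\kappa n\min(\vartheta^2,1)}.$$

The range $|t|>t_K$ in Eq. (A.1) therefore contributes at most

$$\int_{|t|>t_K}e^{-\kappa\tau t^2}dt+2\epsilon^{-1/2}e^{-\kappa n}.$$

For $|t|\le t_K$, put $\vartheta=ct$ and compare the entries with $|A|>K$ to those of the product vector $(2^{|A|-K}v_A)_A$. The $N$-norm of this vector is at most

$$2^{-K}\big(\mathbb E(1+3\sin^2\vartheta x_1)^2\big)^{n/4}\le2^{-K}e^{4n\vartheta^2}\le2^{-K}e^{K/2}.$$

These entries contribute at most $2t_K2^{-K}e^{K/2}$. Replacing $a$ by $a^\epsilon$, and $w_\epsilon$ by $w$ on $[-t_K,t_K]$, costs $\epsilon\operatorname{poly}(n)$. Each of these errors has the required size, which proves the first claim. The second claim is the case $K=0$, and the third follows from Eq. (A.3). ∎

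### A.3 Limits of the individual amplitudes

**Lemma 2.** *For each fixed set $A$ of size $m$,*

$$\tau^{(1+e_m)/2}\,n^{m/2}\,a_A-\gamma_m\,x_A\to0\quad\text{in }L_4,$$

*where $\gamma_m\ne0$ is a constant and $|\gamma_0|^2=1/2$.*

*Proof.* We may replace $a$ by $a^\epsilon$. The function $v_A(ct,x)$ has parity $(-1)^m$ in $t$, so we may also replace $w_\epsilon$ by its part $\tilde w_\epsilon$ of that parity. After the substitution $t=y/\sqrt\tau$, the rescaled amplitude is

$$i^m\int\tau^{e_m/2}\,\tilde w_\epsilon\Big(\frac y{\sqrt\tau}\Big)\prod_{j\in A}\sqrt n\sin\frac{yx_j}{\sqrt n}\ \prod_{j\notin A}\cos\frac{yx_j}{\sqrt n}\;dy .$$

Fix $y$. The last product is bounded by one and tends to $e^{-y^2/2}$ in probability, by the law of large numbers. Hence the integrand tends in $L_4$ to $w^{(e_m)}(0)\,y^{m+e_m}e^{-y^2/2}x_A$.

By Eq. (A.2), the $L_4$ norm of the integrand is at most $C(1+|y|)^{m+2}e^{-\kappa y^2}$ for $|y|\le\sqrt n$. The range $|y|>\sqrt n$ contributes at most $\operatorname{poly}(n)\,\epsilon^{-1/2}e^{-\kappa n}$. Dominated convergence gives the claim with

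$$\gamma_m=i^m\,w^{(e_m)}(0)\int y^{m+e_m}e^{-y^2/2}\,dy .$$

Finally, $|w(0)|^2=1/(4\pi)$ and $w'(0)=ib\,w(0)/2\ne0$. ∎

## Appendix B: Spectrum of the IQP Kernel

### B.1 Proof of Theorem 1

The constant function is a test vector for $\eta_{\max}$, and the operator norm is at most the Hilbert–Schmidt norm. Therefore

$$(\mathbb E|a_\emptyset|^2)^2\le\|\mathbb E\rho\|_{\rm HS}^2=\mathbb Ek\le\eta_{\max}\le\|k\|_{L_2}\le N(\psi)^4 .$$

Lemmas 1 and 2 now give the bounds on $\mathbb Ek$ and $\eta_{\max}$.

For the variance, take $A=\{1,2\}$ and the mean-zero function $g=x_1^2x_2^2-1$. By Lemma 2, $\mathbb E[g\rho_{AA}]\ge\kappa/(\tau n^2)$. Hence

$$\frac{\kappa^2}{\tau^2n^4}\le\|\mathbb E[g\rho]\|_{\rm HS}^2=\mathbb E\big[g(x)g(x')(k-\mathbb Ek)\big]\le\|g\|_2^2\sqrt{\operatorname{Var}k}.$$

For the limit, write $\tau\langle\psi(x'),\psi(x)\rangle=\sum_mY_m$, where $Y_m$ collects the terms with $|A|=m$. Lemma 1 gives $\|\sum_{m>K}Y_m\|_4\le Ce^{-\kappa K}$, and Lemma 2 gives $|Y_0|\to1/2$ in $L_4$. It remains to show that $Y_m\to0$ in $L_4$ for each fixed $m\ge1$.

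Apply Lemma 2, exchangeability and the triangle inequality to the $\binom nm$ terms. For odd $m$ this gives $\|Y_m\|_4=O(1/\tau)$. For even $m$ it shows that $Y_m$ is within $o(1)$ in $L_4$ of $|\gamma_m|^2\tilde Y_m$, where

$$\tilde Y_m=n^{-m}\sum_{|A|=m}x_Ax'_A\,e^{i\theta_A(x)-i\theta_A(x')}.$$

Since $x$ and $x'$ are independent,

$$\mathbb E|\tilde Y_m|^2=n^{-2m}\sum_{|A|=|B|=m}\big|\mathbb E[x_Ax_B\,e^{i(\theta_A-\theta_B)}]\big|^2 .$$

Intersecting pairs contribute $O(1/n)$. For a disjoint pair, condition on the other coordinates and use Eq. (4). The inner expectation then has modulus at most $\mathbb E|J(\omega_{AB})|^{2m}$, where $J(\omega)=\mathbb E[x_1e^{i\omega x_1}]$ is bounded and continuous. There are two cases.

- If $\alpha<1/4$, the central limit theorem gives $|\omega_{AB}|\to\infty$ in probability, and $J$ vanishes at infinity.
- If $\alpha>1/4$ and the features are centered, then $\omega_{AB}\to0$ in probability, and $J(0)=0$.

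In both cases $\tilde Y_m\to0$ in $L_2$. As $\tilde Y_m$ is bounded in $L_8$, it also tends to zero in $L_4$.

Thus $4\tau^2k\to1$ in $L_2$. The limit of $\eta_{\max}$ follows from $\mathbb Ek\le\eta_{\max}\le\|k\|_{L_2}$. ∎

### B.2 Proof of Theorem 2

Let $W_l=X$ for odd $l$ and $W_l=Z$ for even $l$, and put $S_l=\sum_jx_j(W_l)_j$. Moving the Hadamard gates through the circuit shows that

$$F(c)=\mathbb E_x\langle0|e^{i\phi(cS_L)}\cdots e^{i\phi(cS_1)}|0\rangle$$

is the mean overlap of the embedded state with the fixed unit vector $(H^{\otimes n})^L|0\rangle$. For real $c$, it follows that $|F(c)|^4\le\|\mathbb E\rho\|^2_{\rm HS}=\mathbb Ek_{L,c}\le1$.

**Step 1: complex bandwidth.** For $0\le\arg c\le\pi/3$ and real $y$,

$$|e^{i\phi(cy)}|\le\exp\big(b^2\tan(\arg c)/8\big)\le e^{b^2/4}.$$

Thus $F$ is holomorphic in this sector, continuous on its closure, and bounded by $e^{Lb^2/4}$.

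A bounded holomorphic function on a half-plane, continuous up to the boundary, has $\log|F|$ at most the Poisson integral of its boundary values (Garnett, 1981, Ch. II). Apply this in the variable $c^3$ at the point $c_*=e^{i\pi/4}$. The resulting boundary weight is bounded below on $I$, so

$$\kappa\int_I\log\frac1{|F(c)|}\,dc\le\frac{Lb^2}4+\log\frac1{|F(c_*)|}.$$

It therefore suffices to prove that $|F(c_*)|\ge n^{-L}/8$.

**Step 2: a nearly positive representation.** Let $t$ be Gaussian with mean $b/\sqrt2$ and variance $2$. Since $c_*^2=i$, completing the square gives

$$e^{i\phi(c_*y)}=\zeta\;\mathbb E_t\big[e^{ibt/\sqrt8}\,e^{ity}\big],\qquad|\zeta|=e^{b^2/8}\ge1 .$$

Take independent copies $t_1,\dots,t_L$, and define

$$G_t(y)=e^{it_LyW_L}\cdots e^{it_1yW_1}\in SU(2),\qquad\mu(t)=\mathbb E\langle0|G_t(x_1)|0\rangle .$$

We have $G_t(-y)=\overline{G_t(y)}$ and the density is symmetric, so $\mu$ is real. In terms of the operator norm, $\mu(t)=1-\frac12\mathbb E\|G_t(x_1)-\mathbb 1\|^2$. Factorizing over the qubits gives

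$$|F(c_*)|\ge\mathbb E_t\Big[\cos\Big(\tfrac b{\sqrt8}\textstyle\sum_lt_l\Big)\,\mu(t)^n\Big]. \tag{B.1}$$

**Step 3: the positive part.** We have $\|G_t(y)-\mathbb 1\|\le|y|\,\|t\|_1$. On the cube $|t_l|\le1/(L\sqrt n)$, this gives $\mu\ge1-1/(2n)$. The integrand in Eq. (B.1) is then at least $1/4$. The cube has probability at least $(\kappa/(L\sqrt n))^L\ge n^{-L}$.

**Step 4: the negative part.** Put $R=L\log n$. By a Chernoff bound for $\|t\|_2^2\ge\|t\|_1^2/L$, the event $\|t\|_1>R$ has probability at most $C^Le^{-L\log^2n/8}$.

Now suppose that $\|t\|_1\le R$. The integrand can be negative only in the following two cases.

- Suppose that $\mu<0$. We have $\|G_t(y)-\mathbb 1\|\le1$ for $|y|\le1/R$, so $\mu\ge-1+\kappa/R$.
- Suppose that $\mu\ge0$ and $|\sum_lt_l|>1/|b|$. The derivative $G_t'(0)=i\sum_lt_lW_l$ has norm at least $\delta=1/(2|b|)$, and $\|G_t''\|\le R^2$. Hence $\|G_t(y)-\mathbb 1\|\ge\delta|y|/2$ for $|y|\le\delta/R^2$. The density is bounded below near $0$, so $\mu\le1-\kappa R^{-6}$.

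In both cases $|\mu|^n\le\exp(-\kappa n/R^6)$. For $L\le n^{1/8}$, the total negative contribution is therefore $o(n^{-L})$, uniformly in $L$. This proves $|F(c_*)|\ge n^{-L}/8$. The last sentence of the theorem follows from Markov's inequality and $\eta_{\max}\ge\mathbb Ek_{L,c}$. ∎

## Appendix C: Functions of Polynomial Norm

From here on the features are standard Gaussian.

### C.1 Monomials of degree at most two in each variable

**Lemma 3.** *Fix sets $A,B$, and suppose that $A=B$ or $\alpha>1/4$. There are $h_n\in\mathcal H$ with $h_n\to x_Ax_B$ in $L_2$ and*

$$\|h_n\|^2_{\mathcal H}\le C\,\tau^{2+e_{|A|}+e_{|B|}}\,n^{|A|+|B|}.$$

*Proof.* We have $\rho_{AB}=e^{i(\theta_A-\theta_B)}a_A\overline{a_B}$. By Eq. (4), the phase factor tends to $1$ in probability under either hypothesis. By Lemma 2, we may take $h_n=\operatorname{Re}(z\rho_{AB})$ with

$$z=\tau^{1+(e_{|A|}+e_{|B|})/2}\,n^{(|A|+|B|)/2}\big/\big(\gamma_{|A|}\overline{\gamma_{|B|}}\big).$$

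This function has $\mathcal H$-norm at most $|z|$. ∎

### C.2 All even functions of one coordinate

Higher powers of $x_1$ occur only in subleading corrections to the amplitudes. We isolate them with a generating function.

**Lemma 4.** *Let $\alpha<1/4$ and $m\ge0$. There are $h_n\in\mathcal H$ with $\|h_n\|_{\mathcal H}\le\operatorname{poly}(n)$ that converge in $L_2$ to a polynomial in $x_1^2$ of degree exactly $m$.*

*Proof.* Define

$$\Gamma(r)=\sum_A(-1)^{\mathbf 1[1\in A]}\;r^{|A\setminus\{1\}|}\,|a_A|^2=\sum_{\nu\ge0}\Gamma_\nu r^\nu .$$

Each $\Gamma_\nu$ lies in $\mathcal H$, with $\|\Gamma_\nu\|_{\mathcal H}^2\le2n^\nu$ and $|\Gamma_\nu|\le1$. Let $|r|=1/2$, and put $p=(1+r)/2$ and $q=(1-r)/2$. Both have real part at least $1/4$.

**Step 1: localization.** Insert Eq. (A.1) for $a$ and for $\bar a$, with integration variables $t$ and $t'$. Qubit $j>1$ contributes the factor

$$\cos(ctx_j)\cos(ct'x_j)+r\sin(ctx_j)\sin(ct'x_j).$$

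By Cauchy–Schwarz, its squared modulus is at most $(1-\frac12\sin^2ctx_j)(1-\frac12\sin^2ct'x_j)$. By Eq. (A.2), the product over $j>1$ has $L_2$ norm at most $\exp(-\kappa\min(\tau(t^2+t'^2),n))$.

Set $y=\sqrt\tau(t-t')$ and $z=\sqrt\tau(t+t')$. Up to an $L_2$ error $O(e^{-\kappa\log^2n})$, uniformly in $r$,

$$\tau\Gamma(r)=\frac1{8\pi}\iint_{|y|,|z|\le\log n}e^{-\frac{iyz}{4\tau}+\frac{iby}{2\sqrt\tau}}\,\cos\frac{zx_1}{\sqrt n}\,\prod_{j>1}\Big(p\cos\frac{yx_j}{\sqrt n}+q\cos\frac{zx_j}{\sqrt n}\Big)\,dy\,dz .$$

**Step 2: expansion.** Let $M_l=n^{-1}\sum_{j>1}x_j^{2l}$. The event $\mathcal E=\{\|x\|_\infty\le\log n,\ M_1\ge1/2\}$ fails with probability $O(e^{-\kappa\log^2n})$. Near the origin, write

$$\log(p\cos y+q\cos z)=-\tfrac12(py^2+qz^2)+\sum_{l\ge2}Q_l(y,z).$$

Here $Q_l$ is homogeneous of degree $2l$, and its coefficients are polynomials in $q$, since $p=1-q$. At $q=0$ the left side does not depend on $z$. Hence every monomial of $Q_l$ that contains $z$ has a coefficient divisible by $q$.

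On $\mathcal E$, the product over $j>1$ equals

$$e^{-M_1(py^2+qz^2)/2}\,\exp\Big(\sum_{l\ge2}n^{1-l}M_lQ_l\Big).$$

Keep the Gaussian factor and Taylor expand all the other factors of the integrand to a sufficiently high fixed order. Then extend the integral to $\mathbb R^2$, which costs $O(e^{-\kappa\log^2n})$. Odd powers of $y$ or $z$ integrate to zero. The monomial $y^{2u}z^{2u'}$ integrates to a positive constant times $(M_1p)^{-u-1/2}(M_1q)^{-u'-1/2}$. On $\mathcal E$ we obtain a finite sum

$$\tau\Gamma(r)=(pq)^{-1/2}\sum_{i_1,i_2,i_3}n^{-i_1}\tau^{-i_2-i_3/2}\,R_{i_1i_2i_3}(q)+O\big(n^{-m-1}\operatorname{polylog}n\big), \tag{C.1}$$

with the error in $L_2$, uniformly in $r$. Here $i_2$ counts factors $yz/\tau$ and $i_3$ counts factors $y/\sqrt\tau$. Each $R_{i_1i_2i_3}$ is a polynomial in $q,q^{-1},p^{-1}$. Its coefficients are polynomials in $x_1^2,M_1^{-1},M_2,M_3,\dots$

**Step 3: counting poles.** After integration, each power of $z$ adds $1/2$ to the order of the pole at $q=0$. The possible factors contribute as follows.

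- A factor $n^{1-l}Q_l$ adds at most $l-1$, by the divisibility noted above.
- A factor $(zx_1)^{2l}/n^l$ adds $l$.
- A factor $yz/\tau$ adds $1/2$.
- A factor $y/\sqrt\tau$ adds nothing.

Thus $R_{i_1i_2i_3}$ has a pole of order at most $i_1+i_2/2$. Moreover, $R_{m00}$ has degree $m$ in $x_1^2$. Its coefficient of $x_1^{2m}$ is a nonzero real multiple of $M_1^{-m-1}q^{-m}$.

**Step 4: extracting the pole.** All terms of the sum in Eq. (C.1) lie in a fixed finite-dimensional space of functions $(pq)^{-1/2}R(q)$, with $R$ rational, that are holomorphic in $|r|<1$. On this space, let $\Lambda$ be the linear functional that returns the coefficient of $q^{-m}$ in the Laurent expansion of $R$ at $q=0$.

The Taylor coefficients at $r=0$ separate the points of this space. Hence $\Lambda$ is a finite linear combination of them, with weights $\lambda_\nu$ that do not depend on $n$. Put

$$h_n=\tau n^m\operatorname{Re}\sum_\nu\lambda_\nu\Gamma_\nu ,$$

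which has polynomial $\mathcal H$-norm.

By Cauchy's formula on $|r|=1/2$, the error in Eq. (C.1) contributes $o(1)$ to $h_n$ in $L_2$. So does the complement of $\mathcal E$, because $|h_n|\le\operatorname{poly}(n)$.

The functional $\Lambda$ annihilates every term with $i_1+i_2/2<m$. Since $\alpha<1/4$, we have $\tau\ge n^{1/2+\kappa}$. Every remaining term other than $(m,0,0)$ therefore contributes $O(n^{-\kappa}\operatorname{polylog}n)$. What is left is $\operatorname{Re}\Lambda[(pq)^{-1/2}R_{m00}]$ on $\mathcal E$. Since $M_l\to\mathbb Ex_1^{2l}$ in every $L_p$, this converges in $L_2$ to a polynomial in $x_1^2$ of degree exactly $m$. ∎

By induction on $m$, every even polynomial in one coordinate is an $L_2$ limit of functions of polynomial norm. These polynomials are dense among the even square-integrable functions of that coordinate.

## Appendix D: Generalization Error

### D.1 Reduction to approximation

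**Lemma 5.** *For every $h\in\mathcal H$,*

$$E_g\le(1+1/\lambda)^2\Big(\|h-\bar f\|_2^2+\frac{\lambda\|h\|^2_{\mathcal H}}P\Big).$$

*Moreover, $\mathbb E\|f^*\|^2_{\mathcal H}\le P\|\bar f\|_2^2/\lambda$.*

*Proof.* Fit KRR on $P+1$ points, with Gram matrix $\mathbf K$ and residuals $r_\mu$. The leave-one-out residual at point $\mu$ is $r_\mu/(\lambda[(\mathbf K+\lambda)^{-1}]_{\mu\mu})$, and its mean square is $E_g$. Since $\mathbf K_{\mu\mu}=1$, we have $[(\mathbf K+\lambda)^{-1}]_{\mu\mu}\ge1/(1+\lambda)$. Also, $\sum_\mu r_\mu^2$ is at most the value of the objective at $h$. Taking expectations gives the first claim. Comparing the objective at $f^*$ with its value at $0$ gives the second. ∎

### D.2 The sign symmetry

**Lemma 6.** *Let $\alpha$ and $\beta$ be as in Theorem 3, and let $f$ be a fixed target with $\Pi f=0$. There is a sequence $\delta_n\to0$ such that, for all $h\in\mathcal H$,*

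$$|\mathbb E[hf]|\le\delta_n\big(\|h\|_2+e^{-n^\beta}\|h\|_{\mathcal H}\big).$$

*Proof.* Real trigonometric polynomials, with arbitrary real frequencies, are dense in Gaussian $L_2(\mathbb R^d)$ and are preserved by $1-\Pi$. We may therefore assume that $f$ is such a polynomial in $x_1,\dots,x_d$.

Choose $\beta<\beta'<\min(1-4\alpha,\frac12)$ and put $K=n^{\beta'}$. By Eq. (2), it suffices to find $g$ with $\|g-f\|_2\to0$ and $\|\mathbb E[g\rho]\|_{\rm HS}\le Ce^{-\kappa K}$. By Lemma 1, we may replace $\rho$ by $\rho^K$.

**Step 1: the test function.** We remove the rare inputs on which the frequency in Eq. (4) is small. Put $D=\sqrt n/\log n$ and $s'=\sum_{j>d}x_j$, and define

$$\chi(u)=\frac1{\sqrt{4\pi}}\int_{|y|>2D}e^{-(u-y)^2/4}\,dy,\qquad g=f\cdot\chi(s').$$

The function $\chi$ is entire. For real $u$ and $y$ it satisfies

$$0\le\chi(u)\le1,\qquad|\chi(u+iy)|\le e^{y^2/4}\chi(u),\qquad\chi(u)\le2e^{-D^2/4}\ \text{ if }|u|\le D .$$

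Since $D=o(\sqrt n)$, we have $\chi(s')\to1$ in probability. Hence $\|g-f\|_2\to0$.

**Step 2: diagonal entries.** Each $\rho^K_{AA}$ is even in every coordinate, and $\chi(s')$ does not involve $x_1,\dots,x_d$. Averaging over the signs of these coordinates gives $\mathbb E[g\rho^K_{AA}]=0$.

**Step 3: off-diagonal entries.** Fix $|t|,|t'|\le t_K$, so that $|ct|,|ct'|\le1$. For $A\ne B$ of size at most $K$, put

$$I_{AB}=\mathbb E\big[g\,e^{i(\theta_A-\theta_B)}\,v_A(ct,x)\,\overline{v_B(ct',x)}\big].$$

Let $j=\min(A\triangle B)$. Let $V_{AB}$ be the modulus of the product of all single-qubit factors of $v_A\overline{v_B}$ other than those of qubit $j$. Summing first over the pairs with a given $j$ shows that $\sum_{A\ne B}V_{AB}^2\le2n$ pointwise.

Integrate over $x_j$ first. By Eq. (4), the phase depends on $x_j$ only through $e^{\pm i\omega x_j}$, where $\omega=\omega_{AB}$ does not depend on $x_j$. Shift the contour by $iy$ with $|y|=|\omega|/2$, in the direction in which this factor decays. The shift has four effects.

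- The phase factor acquires modulus $e^{-\omega^2/2}$.
- The Gaussian density grows by $e^{y^2/2}$.
- The cutoff $\chi$ grows by at most $e^{y^2/4}$.
- The trigonometric factors, including $f$, are bounded by $Ce^{C|y|}$.

The product of these bounds is at most $Ce^{-\omega^2/4}$. Integrating over the other coordinates and applying Cauchy–Schwarz,

$$|I_{AB}|^2\le C\;\mathbb E[V_{AB}^2]\;\mathbb E\big[e^{-\omega_{AB}^2/2}\chi(s')^2\big].$$

Write $\omega_{AB}=2bc+4c^2(s'+\Delta)$, where $\Delta=s_{[d]}-s_A-s_B$ is a centered Gaussian of variance at most $9K$. If $|s'|>D$ and $|\Delta|\le D/2$, then $|\omega_{AB}|\ge c^2D$. The last expectation is therefore at most

$$4e^{-D^2/2}+2e^{-D^2/(72K)}+e^{-c^4D^2/2}\le e^{-K},$$

where we used $\beta'<1/2$ and $\beta'<1-4\alpha$. Thus $\sum_{A\ne B}|I_{AB}|^2\le Cne^{-K}$. Integrating against $w(t)\overline{w(t')}$ over $[-t_K,t_K]^2$ gives $\|\mathbb E[g\rho^K]\|_{\rm HS}\le Ce^{-\kappa K}$. ∎

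### D.3 Proof of Theorem 3

Put $f=\bar f-\Pi\bar f$ and $\mathcal D=\mathbb E\|f^*-\Pi\bar f\|_2^2$. Since $f$ is orthogonal to $\Pi\bar f$,

$$E_g=\mathcal D+\|f\|_2^2-2\,\mathbb E\langle f^*,f\rangle .$$

When $P/\lambda\le\exp(n^\beta)$, Lemmas 5 and 6 give $\mathbb E|\langle f^*,f\rangle|\le\delta_n(\sqrt{\mathcal D}+2\|\bar f\|_2)$. Hence

$$E_g\ge\|f\|_2^2+(1-\delta_n)\,\mathcal D-o(1). \tag{D.1}$$

This proves (a).

For (b), choose a finite linear combination $f_0$ of monomials $x_A^2$ and $x_j^{2l}$ with $\|f_0-\Pi\bar f\|_2^2\le\varepsilon$. Lemmas 3 and 4 give $h_n\to f_0$ in $L_2$ with $\|h_n\|_{\mathcal H}^2\le n^{\ell-1}$ for some $\ell$. Since $f_0$ is even, Lemma 5 gives $E_g\le\|f\|_2^2+\varepsilon+o(1)$ for $P\ge n^\ell$. Comparison with Eq. (D.1) yields $\limsup\mathcal D\le\varepsilon$.

For the last assertion, take $f_0=\Pi\bar f$. Lemma 3 then gives $\|h_n\|^2_{\mathcal H}\le C\tau^4n^m$, and the same argument yields $\mathcal D\to0$. ∎

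### D.4 Proof of Theorem 4

Every monomial of degree at most two in each variable has the form $x_Ax_B$. Part (a) therefore follows from Lemmas 3 and 5. Taking $B=\emptyset$ gives the positive half of (b), because $\tau^{2+e_m}n^m=\Theta(n^{\ell_m})$.

For the negative half, take $K=\log^2n$. By permutation symmetry, $\|\mathbb E[x_A\rho^K]\|_{\rm HS}$ is the same for all $A$ of size $m$. The monomials $x_A$ are orthonormal and have parity $(-1)^m$ under $x\mapsto-x$. Bessel's inequality therefore gives

$$\binom nm\,\|\mathbb E[x_A\rho^K]\|_{\rm HS}^2\le\frac14\,\mathbb E\big\|\rho^K(x)+(-1)^m\rho^K(-x)\big\|^2_{\rm HS}. \tag{D.2}$$

For even $m$, the right side is at most $(2t_K)^4=O(K^2/\tau^2)$.

For odd $m$, remove the global phase by setting $\tilde\psi=e^{-i\theta_\emptyset}\psi^K$. The map $x\mapsto-x$ has two effects on $\tilde\psi$. It replaces $w(t)$ by $w(-t)$, a change of size $O(|t|)$. By Eq. (4), it also changes the phase of entry $B$ by $4bc\,s_B$, and $|s_B|\le K\|x\|_\infty$. Therefore

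$$\|\tilde\psi(x)-\tilde\psi(-x)\|\le Ct_K\big(t_K+cK\|x\|_\infty\big).$$

Since $\alpha>1/4$, we have $c^2\le1/\tau$. Together with $\|\tilde\psi\|\le2t_K$ and $\mathbb E\|x\|_\infty^2\le C\log n$, this bounds the right side of Eq. (D.2) by $\tau^{-3}\operatorname{polylog}n$.

In both cases, Lemma 1 now gives

$$\|\mathbb E[\bar f\rho]\|^2_{\rm HS}\le n^{-\ell_m}\operatorname{polylog}n .$$

If $\ell<\ell_m$, then Eq. (2) and Lemma 5 imply $\mathbb E|\langle f^*,\bar f\rangle|\to0$. Hence $E_g\ge1-2\,\mathbb E\langle f^*,\bar f\rangle=1-o(1)$. ∎
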